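\documentclass[a4paper,11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\done}{\hfill $\Box$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dx}{\dot x}
\newcommand{\VP}{{\sc vp}}
\newcommand{\GP}{{\sc gp}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\LARGE The shape of Hering type illusions:\\[2pt] A short proof}
\par\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}\small{\bf Abstract} ---
Ehm and Wackermann model the apparent bending of a line segment by two variational problems, each depending on a unit vector field and a strength parameter $\alpha$. Their main result, for fields that are $C^2$ near the segment and for small $\alpha$, constructs a geodesic by iteration and shows that both problems predict the same lateral distortion to first order. We give a short, complete proof in which curves are compared through their accelerations and a single estimate serves both problems. Two clauses of the original statement need correction: the constant in the error bound for the $n$-th iterate must be allowed to grow geometrically with $n$, and the sufficient condition for an approximate solution requires an expansion that can be differentiated twice. Counterexamples show that both clauses fail as printed. Under the same assumptions we also prove that each problem has a minimizer, unique up to parameterization.
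\end{quote}

\section{Introduction}\label{intro}

A straight line looks bent when it is drawn across a fan of rays \cite{Her61} or across a family of concentric circles. Ehm and Wackermann \cite{EW12} describe such percepts as curves that trade shortness against crossing the background at right angles. They formalize the trade-off in two ways, as a penalized length and as a Riemannian length. Their main mathematical result \cite[Props.~3 and 4]{EW12} identifies the first-order distortion in the second model and shows that the first model has the same lateral distortion.

The proof in \cite{EW12} is built on Picard iteration. Most of it is spent on keeping the iterates near the straight line. For this purpose a quadratic recursive inequality for their energies is derived and analyzed, and the result is converted into bounds on velocities, accelerations, and positions. The contraction estimates are left to the reader. A separate expansion of the moving frame then handles the penalized length.

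The present paper shortens this argument by starting from the acceleration. For a curve with fixed endpoints the acceleration controls velocity and position, and it is exactly the quantity that the equations make small. Confining the iterates therefore takes one line, and so does their convergence. The same inequality, applied to a curve that solves an equation only approximately, determines the first-order distortion in both models. Nothing beyond calculus and uniform convergence is needed, and no result of \cite{EW12} is assumed. The hypotheses on the data are those of \cite{EW12}: a unit field that is $C^2$ near the line, and a small strength parameter. Two clauses of the original statement are false when read literally, and we prove them in the corrected form explained in Remark~\ref{reading}.

Section~\ref{model} recalls the models and Section~\ref{ana} states the results. Section~\ref{exs} presents the two counterexamples, and Section~\ref{disc} discusses scope and earlier work. Proofs are collected in the Appendix, where part A2 contains the entire proof of the main result.

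\section{Two variational problems for Hering type illusions}\label{model}

We use the setting of \cite{EW12}. The background pattern, or {\em context}, consists of the stream lines of a $C^1$ vector field $v$ on $\real^2$ with $|v|=1$. The {\em target} $\tau$ is a nondegenerate segment traversed at constant speed. After an affine change of time and an orientation-preserving similarity of the plane we may take
\[
\tau(t)=(t,0),\qquad 0\le t\le 1 .
\]
The equations and the iteration below are covariant under these changes, which affect only the constants in the estimates. The component of a vector normal to the target is now its second coordinate.

Let $\X$ be the set of $C^2$ curves $x:[0,1]\to\real^2$ that have the endpoints of $\tau$ and nowhere vanishing velocity. For $\alpha\ge0$, the problems \VP\ and \GP\ ask for a minimizer in $\X$ of
\[
J(x)=\int_0^1\Big(|\dx|+\alpha\,\frac{\langle \dx,v(x)\rangle^2}{|\dx|}\Big)dt
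\quad\mbox{and}\quad
L_G(x)=\int_0^1\sqrt{|\dx|^2+2\alpha\langle \dx,v(x)\rangle^2}\;dt ,
\]
respectively. The second functional is length in the metric $G=I+2\alpha\,v\otimes v$.

\section{Analysis of the two problems}\label{ana}

We write $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the supremum and $L^1$ norms on $[0,1]$, $v'$ for the Jacobian of $v$, and $\omega=\partial_1v_2-\partial_2v_1$. Given a position $\xi$ and a velocity $p\neq0$, let $\rho=p/|p|$, let $\rho^\bot$ be its counterclockwise rotation by a right angle, and put
\[
b=\langle\rho,v'\rho\rangle,\qquad c=\langle v,\rho\rangle,\qquad d=\langle v,\rho^\bot\rangle .
\]
Here $v$, $v'$, and $\omega$ are evaluated at $\xi$. For a function $f(\xi,p)$ and a curve $x$ we abbreviate $f(x,\dx)$ to $f[x]$.

\subsection{Euler-Lagrange equations}

For $0\le\alpha<1$ define
\begin{align}
S_\alpha(\xi,p)&=-2|p|^2\Big(\frac{b-2\alpha cd\omega}{1+2\alpha}\,v+c\omega\,\rho^\bot\Big),\label{S}\\
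N_\alpha(\xi,p)&=-2|p|^2\,\frac{bd+c\omega}{1-\alpha c^2+2\alpha d^2}\,\rho^\bot .\label{N}
\end{align}

\begin{prop}\label{p:el}
Let $0\le\alpha<1$ and $x\in\X$. The Euler-Lagrange equation of $J$ is equivalent to the vanishing of the residual
\begin{equation}\label{R}
R_\alpha(x)=\langle\ddot x-\alpha N_\alpha[x],\rho^\bot\rangle\big/|\dx| .
\end{equation}
The geodesic equation of $G$, that is, the Euler-Lagrange equation of $\frac12\int\langle\dx,G\dx\rangle\,dt$, is equivalent to
\begin{equation}\label{geo}
\ddot x=\alpha S_\alpha[x].
\end{equation}
\end{prop}

As usual, the solutions of (\ref{geo}) are the stationary curves of $L_G$ with constant $G$-speed. The residual $R_\alpha$ is the difference of the two sides of \cite[eq.~(4)]{EW12}, and substituting $v=c\rho+d\rho^\bot$ turns (\ref{geo}) into \cite[eq.~(7)]{EW12}. The two problems are linked by the evident identity
\begin{equation}\label{link}
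N_0=\langle S_0,\rho^\bot\rangle\,\rho^\bot .
\end{equation}

\subsection{First-order shape of the distortion}\label{shape}

Starting from $x_{\alpha,0}=\tau$, let $x_{\alpha,n+1}$ be the curve that has the endpoints of $\tau$ and satisfies
\begin{equation}\label{it}
\ddot x_{\alpha,n+1}=\alpha S_\alpha[x_{\alpha,n}].
\end{equation}
This is the iteration of \cite[eqs.~(11)--(13)]{EW12}.

\begin{prop}\label{p:it}
Let $v$ be $C^2$ near the target. There are $M\ge1$ and $0<\alpha^*\le1/(2M)$ such that for $0\le\alpha\le\alpha^*$ the iterates lie in $\X$ and converge to a solution $\gamma_\alpha\in\X$ of (\ref{geo}), with
\begin{equation}\label{rate}
\|x_{\alpha,n}-\gamma_\alpha\|_\infty\le2(M\alpha)^{n+1}\qquad(n=0,1,2,\ldots).
\end{equation}
The first and second derivatives obey the same bound. With $N_\alpha$ in place of $S_\alpha$, the iteration converges in the same way to a curve $\beta_\alpha\in\X$ satisfying $\ddot\beta_\alpha=\alpha N_\alpha[\beta_\alpha]$, and hence $R_\alpha(\beta_\alpha)=0$.
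\end{prop}

Define $\sigma$ by $\sigma(0)=\sigma(1)=0$ and $\ddot\sigma=S_0[\tau]$. Explicitly,
\[
\ddot\sigma=-2\,\big(v_1\partial_1v_1,\ v_2\partial_1v_1+v_1\omega\big)\quad\mbox{along }\tau .
\]
Following \cite{EW12}, a family $y_\alpha\in\X$ is said to have {\em shape} $\eta$ if $\|y_\alpha-\tau-\alpha\eta\|_\infty=O(\alpha^2)$ as $\alpha\to0$.

\begin{prop}\label{p:shape}
Let $v$ be $C^2$ near the target, and let $y_\alpha\in\X$ be any family with shape $\eta$. Then, as $\alpha\to0$:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] $\|\gamma_\alpha-\tau-\alpha\sigma\|_\infty=O(\alpha^2)$. Likewise, $\beta_\alpha$ has shape $(0,\sigma_2)$.
\item[(ii)] If $R_\alpha(y_\alpha)=O(\alpha^2)$ uniformly, or merely in $L^1$, then $\eta_2=\sigma_2$.
\item[(iii)] Conversely, let $\eta_2=\sigma_2$, and suppose that the expansion of $y_\alpha$ can be differentiated twice, meaning that $\eta\in C^2$ and $\|\ddot y_\alpha-\alpha\ddot\eta\|_\infty=O(\alpha^2)$. Then $R_\alpha(y_\alpha)=O(\alpha^2)$ uniformly.
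\end{enumerate}
\end{prop}

In particular, the predicted percept $\tau+\alpha\sigma$ is within $O(\alpha^2)$ of the geodesic and satisfies the Euler-Lagrange equation of \VP\ up to $O(\alpha^2)$.

\begin{rem}\label{reading}
{\em
Propositions \ref{p:it} and \ref{p:shape} contain \cite[Props.~3 and 4]{EW12}, with two corrections. First, the bound printed there in place of (\ref{rate}) is $C\alpha^{n+1}$ with one constant $C$ for all $n$. Here the error is $O(\alpha^{n+1})$ for each $n$ and decays exponentially in $n$, but the constant is $2M^{n+1}$. Second, the differentiability assumption in (iii) is used in the proof given in \cite{EW12} but is absent from the statement. Section~\ref{exs} refutes both printed versions. The original proof differentiates the expansion for (ii) as well. We prove (ii) as it was stated, without that assumption.}
\end{rem}

\subsection{Minimizers}

The results above, like the original ones, concern the Euler-Lagrange equations. Whether the equation of \VP\ has an exact solution was left open in \cite[footnote~5]{EW12}. For small $\alpha$ the curve $\beta_\alpha$ is one. The following supplement, which plays no part in the main proof, shows that the curves found are actual minimizers.

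\begin{prop}\label{p:min}
Let $v$ be $C^2$ near the target. For all sufficiently small $\alpha\ge0$, the curve $\gamma_\alpha$ solves \GP\ and the curve $\beta_\alpha$ solves \VP. Both minimizers are unique in $\X$ up to reparameterization.
\end{prop}

\section{Examples}\label{exs}

{\bf Example 1} (growth of the constant):
Let $v=(\cos\phi,\sin\phi)$ with $\phi(\xi)=\pi/4-2\pi\xi_2$. The context curves cross the target at $45^\circ$. We show in A4 that
\begin{equation}\label{lower}
\lim_{\alpha\to0}\ \alpha^{-(n+1)}\,\|x_{\alpha,n}-\gamma_\alpha\|_\infty\ \ge\ \frac{2^n}{2\pi}\qquad(n=0,1,2,\ldots).
\end{equation}
A bound $C\alpha^{n+1}$ valid for all $n$ and all small $\alpha$ is therefore impossible. Choosing another solution of (\ref{geo}) does not help, since such a bound would force it to be the limit of the iterates.

\medskip\noindent
{\bf Example 2} (small ripples):
Let $v$ be constant, so that $N_\alpha=0$ and $\sigma=0$. The curves $y_\alpha(t)=(t,\alpha^2\sin k\pi t)$ with $k=\lceil1/\alpha\rceil$ belong to $\X$ and have shape $\eta=0=\sigma$. At $t=1/(2k)$, however, $|R_\alpha(y_\alpha)|=(\pi k\alpha)^2\ge\pi^2$. So Proposition~\ref{p:shape}(iii) fails without an assumption on derivatives.

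\section{Discussion}\label{disc}

Our results concern straight targets, fixed endpoints, and small $\alpha$. We have not tried to optimize $\alpha^*$, and we make no claim that it covers the values measured in the experiment of \cite{EW12}. Nor do we treat the extension to circular targets \cite{EW16} or the cortical models of Franceschiello and coauthors \cite{FSC16,FMCS19}.

The models, the iteration, the formula for $\sigma$, and the comparison of the two problems are due to Ehm and Wackermann. A version of inequality (\ref{poinc}) below is their Lemma~1, which they apply after the energy recursion has been analyzed. Successive approximation for two-point problems goes back to Picard \cite{Pic93}; see \cite{BSW68}, \cite[Ch.~XII]{Har64}, and, for scalar equations with a globally Lipschitz right-hand side, \cite{SS16}. Our proof of Proposition~\ref{p:it} is this classical argument, carried out on accelerations. First-order perturbation of rays is also a standard tool in seismology \cite{FM87}. Bounding length by total curvature, as we do in (\ref{len}), is an idea of F\'ary \cite{Far50}, and doing so by partial integration follows Chakerian \cite{Cha62}. Passing from length to energy in A3 is a familiar device in the theory of geodesics.

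The simplification lies in how these tools are combined:

1.~The energy recursion disappears, because the equation itself bounds the acceleration of the next iterate.

2.~One lemma gives the shape in both models. It measures the defect of a curve in $L^1$, a norm in which the residual (\ref{R}) does not depend on the parameterization. This is why Proposition~\ref{p:shape}(ii) needs no assumption on derivatives.

3.~The formulas (\ref{S}) and (\ref{N}) are never estimated term by term. The proof uses only their smoothness and homogeneity, the fact that $N_\alpha$ is normal to $p$, and the identity (\ref{link}).

\section*{Appendix}

\subsection*{A1. The equations}

{\em Proof of Proposition \ref{p:el}. }
Both integrands have the form $g(s,w)$ with $s=|\dx|$ and $w=\langle v,\dx\rangle=sc$. Since $(v'-v'^{\,\top})\dx=s\omega\rho^\bot$, the Euler-Lagrange expression of such an integrand is
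\begin{equation}\label{EL}
\frac{d}{dt}(g_s\rho)+\Big(\frac{d}{dt}\,g_w\Big)v+g_w\,s\omega\,\rho^\bot .
\end{equation}

For $J$ we have $g_s=1-\alpha c^2$ and $g_w=2\alpha c$. Write $\dot\rho=\kappa\rho^\bot$, so that $\kappa=\langle\ddot x,\rho^\bot\rangle/s$ and $\dot c=\kappa d+sb$. The tangential terms in (\ref{EL}) cancel, and the coefficient of $\rho^\bot$ is
\[
(1-\alpha c^2)\kappa+2\alpha d\dot c+2\alpha sc\omega=(1-\alpha c^2+2\alpha d^2)\,R_\alpha(x).
\]
The factor in front of $R_\alpha(x)$ is positive.

For $g=s^2/2+\alpha w^2$ the equation is $\ddot x=-2\alpha(\dot w\,v+s^2c\omega\rho^\bot)$. Inserting it into $\dot w=\langle\ddot x,v\rangle+s^2b$ gives $(1+2\alpha)\dot w=s^2(b-2\alpha cd\omega)$, and hence (\ref{geo}). The converse holds because the equation is linear in $\ddot x$ with invertible matrix $G$, and so has exactly one solution $\ddot x$ for given $x,\dx$. \done

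\subsection*{A2. Iteration and shape}

If a $C^2$ curve $z$ vanishes at $0$ and $1$, then $\dot z$ has mean zero, so $\dot z(t)=\int_0^1(\dot z(t)-\dot z(u))\,du$. Therefore
\begin{equation}\label{poinc}
\|z\|_\infty\le\|\dot z\|_\infty\le\|\ddot z\|_1\le\|\ddot z\|_\infty .
\end{equation}

Fix $0<r\le1/2$ such that $v$ is $C^2$ near the closed $r$-neighborhood $U$ of the target. Call a $C^2$ curve with the endpoints of $\tau$ {\em tame} if it stays in $U$ and has speed at most~$2$.

Let $f$ stand for either $S$ or $N$, extended by $0$ at $p=0$. The function $f_\alpha(\xi,p)$ is $C^1$ in $(\alpha,\xi,p)$ for $\xi\in U$ and $p\ne0$, and it is positively homogeneous of degree two in $p$. Hence it is bounded and Lipschitz on the compact convex set $[0,\frac12]\times U\times\{|p|\le2\}$. By (\ref{poinc}) there is thus an $M\ge1$ such that
\begin{equation}\label{key}
\|f_\alpha[x]\|_\infty\le M,\qquad
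\|f_\alpha[x]-f_{\alpha'}[y]\|_\infty\le M\big(|\alpha-\alpha'|+\|\ddot x-\ddot y\|_1\big)
\end{equation}
for tame $x,y$ and $\alpha,\alpha'\in[0,\frac12]$. Put $\alpha^*=r/M$, and assume from now on that $0\le\alpha\le\alpha^*$.

\bigskip\noindent
{\em Proof of Proposition \ref{p:it}. }
Write $x_n$ for the iterates formed with $f$, and let $q=M\alpha\le r$. By (\ref{poinc}), a curve $x$ with the endpoints of $\tau$ and $\|\ddot x\|_\infty\le q$ is within $r$ of $\tau$ in position and velocity, so it is tame and belongs to $\X$. By induction, (\ref{key}) therefore gives
\[
\|\ddot x_n\|_\infty\le q,\qquad \|\ddot x_{n+1}-\ddot x_n\|_\infty\le q^{n+1}\qquad(n\ge0).
\]
Since $q\le1/2$, summation and (\ref{poinc}) show that $x_n$ converges in $C^2$ to a curve $x$ with $\|\ddot x\|_\infty\le q$ and $\|\ddot x_n-\ddot x\|_\infty\le2q^{n+1}$. Thus $x$ is tame and lies in $\X$, the error bounds follow from (\ref{poinc}), and passing to the limit in the iteration yields $\ddot x=\alpha f_\alpha[x]$. \done

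\bigskip
Let $\sigma^f$ vanish at $0$ and $1$ and have second derivative $f_0[\tau]$. Then $\sigma^S=\sigma$, and $\sigma^N=(0,\sigma_2)$ by (\ref{link}).

\begin{lem}\label{l:defect}
Every tame curve $x$, with defect $\delta=\ddot x-\alpha f_\alpha[x]$, satisfies
\[
\|x-\tau-\alpha\sigma^f\|_\infty\le2\|\delta\|_1+2M^2\alpha^2 .
\]
\end{lem}

\noindent{\em Proof. }
By (\ref{poinc}), and by (\ref{key}) with $y=\tau$ and $\alpha'=0$, the left-hand side is at most
\[
\|\ddot x-\alpha f_0[\tau]\|_1\le\|\delta\|_1+M\alpha\,(\alpha+\|\ddot x\|_1).
\]
Insert $\|\ddot x\|_1\le\|\delta\|_1+M\alpha$ and use $M\alpha\le1\le M$. \done

\bigskip\noindent
{\em Proof of Proposition \ref{p:shape}. }
(i) This is Lemma \ref{l:defect} with $\delta=0$.

\smallskip
(ii) Let $x\in\X$ be the reparameterization of $y_\alpha$ with constant speed $\lambda$. Then $\lambda\ge1$ is the length of the curve. The form $R_\alpha\,dt$ is invariant under reparameterization, and both $\ddot x$ and $N_\alpha[x]$ are normal to $\dx$. Consequently
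\[
\delta=\ddot x-\alpha N_\alpha[x]=\lambda R_\alpha(x)\rho^\bot,\qquad\|\delta\|_1=O(\alpha^2)\,\lambda .
\]
For small $\alpha$ the curve lies in $U$, so $\|N_\alpha[x]\|_\infty=O(1)\,\lambda^2$ by homogeneity. As $U$ has diameter at most $2$,
\begin{equation}\label{len}
\lambda^2-1=\int_0^1\langle\dx,\dx-\dot\tau\rangle\,dt=-\int_0^1\langle\ddot x,x-\tau\rangle\,dt\le2\|\ddot x\|_1=O(\alpha)\,\lambda^2 .
\end{equation}
Hence $\lambda\le2$ for small $\alpha$. So $x$ is tame, and Lemma \ref{l:defect} gives $x(u)=(u,\alpha\sigma_2(u))+O(\alpha^2)$ uniformly in $u$. Fix $t$ and choose $u$ with $x(u)=y_\alpha(t)$. Then
\[
\big(u,\ \alpha\sigma_2(u)\big)=\big(t+\alpha\eta_1(t),\ \alpha\eta_2(t)\big)+O(\alpha^2).
\]
As $\alpha\to0$, the first coordinate shows that $u\to t$, and the second then shows that $\eta_2(t)=\sigma_2(t)$.

\smallskip
(iii) Here $\|\ddot y_\alpha\|_\infty=O(\alpha)$. By (\ref{poinc}), $y_\alpha$ is tame for small $\alpha$ and $\dot y_\alpha=(1,0)+O(\alpha)$. By (\ref{key}), $N_\alpha[y_\alpha]=(0,\ddot\sigma_2)+O(\alpha)$. Substitution into (\ref{R}) gives, uniformly in $t$,
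\[
R_\alpha(y_\alpha)=\alpha(\ddot\eta_2-\ddot\sigma_2)+O(\alpha^2),
\]
and the first term vanishes by assumption. \done

\subsection*{A3. Minimality}

{\em Proof of Proposition \ref{p:min}. }
Let $F(\xi,p)$ be the integrand of $L_G$ or of $J$. Then $|p|\le F\le(1+\alpha)|p|$ and $\frac12F^2=\frac12|p|^2+\alpha W$, where, respectively,
\[
W=\langle v,p\rangle^2\qquad\mbox{or}\qquad W=\langle v,p\rangle^2+\frac{\alpha\langle v,p\rangle^4}{2|p|^2}\,.
\]
Each $x\in\X$ can be reparameterized within $\X$ so that $F[x]$ is constant. Its energy $E(x)=\frac12\int F[x]^2dt$ then equals $\frac12(\int F[x]\,dt)^2$. Let $y$ be $\gamma_\alpha$ or $\beta_\alpha$, respectively, in this parameterization. It suffices to show that $E(x)>E(y)$ for all $x\in\X$ other than $y$.

The curve $y$ is stationary for $\int F\,dt$ and has constant $F[y]$, so it is stationary for $E$. It stays within $M\alpha$ of the target segment, and its Euclidean length lies in $[1,1+M\alpha]$. For small $\alpha$ it therefore stays within $r/2$ of the segment and has speed in $[\frac12,2]$. The ball of radius $r/2$ about any point $P=(y(t),\dot y(t))$ then lies in $U\times\{\frac14\le|p|\le3\}$, where $W$ and its first two derivatives are bounded uniformly in $\alpha$. Hence there is a constant $B$, independent of $t$ and $\alpha$, such that
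\[
W(P+h)\ge W(P)+W'(P)h-B|h|^2
\]
whenever the left-hand side is defined. For $|h|\le r/2$ this is Taylor's theorem. For $|h|>r/2$ the right-hand side is negative once $B$ is large enough, whereas $W\ge0$.

Take $h=(z,\dot z)$ with $z=x-y$ and integrate. The terms of $E(x)-E(y)$ that are linear in $z$ cancel by stationarity, and $\int|z|^2\le\int|\dot z|^2$ because $z(0)=0$. Thus
\[
E(x)-E(y)\ge\Big(\frac12-2B\alpha\Big)\int_0^1|\dot z|^2dt ,
\]
which is positive for $z\ne0$ and $\alpha<1/(4B)$. \done

\subsection*{A4. Computation for Example 1}

{\em Proof of (\ref{lower}). }
For the field of Example 1, formula (\ref{S}) gives
\[
S_0(\xi,p)=2\pi\,\big(-2p_1p_2\cos4\pi\xi_2+2p_2^2\sin4\pi\xi_2,\ \ |p|^2\cos4\pi\xi_2\big).
\]
Identify $\real^2$ with $\mathbb{C}$. Then $S_0[\tau]=2\pi i$, and the derivative of $S_0$ at $(\tau,\dot\tau)$ maps $(z,\dot z)$ to $4\pi i\dot z$. We have
\[
\ddot\gamma_\alpha=\alpha S_\alpha[\gamma_\alpha],\qquad
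\ddot\gamma_\alpha-\ddot x_{\alpha,n+1}=\alpha\big(S_\alpha[\gamma_\alpha]-S_\alpha[x_{\alpha,n}]\big),
\]
and all these curves tend to $\tau$ in $C^2$ as $\alpha\to0$. Since $S$ is $C^1$, induction and (\ref{poinc}) show that $\alpha^{-(n+1)}(\gamma_\alpha-x_{\alpha,n})$ converges in $C^2$ to a curve $z_n$, where
\[
z_n(0)=z_n(1)=0,\qquad\ddot z_0=2\pi i,\qquad\ddot z_{n+1}=4\pi i\,\dot z_n .
\]
Put $m_n=\int_0^1\dot z_n\,e^{-2\pi it}dt$. Integrating by parts in either direction,
\[
m_n=\frac1{2\pi i}\int_0^1\ddot z_n\,(e^{-2\pi it}-1)\,dt=2\pi i\int_0^1z_n\,e^{-2\pi it}dt .
\]
The first expression gives $m_0=-1$ and, because $\int\dot z_n\,dt=0$, also $m_{n+1}=2m_n$. The second then gives $\|z_n\|_\infty\ge2^n/(2\pi)$. \done

\end{document}
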